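# LOGARITHMIC LOWER BOUNDS FOR STOCHASTIC PROGRAMS WITH SEVERAL PROBABILISTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study how accurately the optimal value of a program with several joint probabilistic constraints can be estimated from $n$ observations. The programs have a compact decision set, are convex for each realization of the random vector, and are Lipschitz stable in the probability levels. We construct a fixed program with three variables and two probabilistic constraints for which the minimax rate, over a class of stable distributions, is $(\log n/n)^{1/2}$. If the constraints are also convex in the random vector, and this vector has a bounded density with bounded support in $\mathbb R^s$, $s\ge4$, the worst-case rate is $n^{-1/2}(\log n)^{(s-3)/(2s-2)}$. The empirical optimal value attains this rate, and no estimator improves it. Both results belong to a family of matching upper and lower bounds. For $r$-convex measures, convex constraint graphs and a Slater point, the logarithm disappears.

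**Keywords:** Probabilistic constraints, empirical measures, discrepancy, minimax lower bounds, sampling and discarding.

## 1. Introduction

The distribution in a chance constrained program is often known only through a sample. Römisch and Schultz [15] proved that, under a regularity condition, the optimal value of a program with several joint probabilistic constraints is Lipschitz continuous with respect to a discrepancy between measures. In their remark 3.12 they derive sampling rates from this, provided that the sets defining the constraints form a Vapnik–Červonenkis (VC) class. The rate in that case is $n^{-1/2}$. Neither their general model (theorem 3.2) nor their convex model (corollary 3.7) need have the VC property, and the discrepancy may then converge slowly. The present paper determines how far convexity can replace the VC property.

In section 2 we prove upper estimates for stable programs that are convex for each realization. Suppose that the constraints are also convex in the random vector, and that its distribution $\mu$ has bounded support in $\mathbb R^s$ and satisfies $\mu(B)\le A\operatorname{vol}(B)^\beta$, where $\beta\in[0,1]$ and $2\beta<s-1$. Then the empirical optimal value converges at the rate

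$$b_n:=n^{-1/2}(\log n)^{\frac12-\frac{\beta}{s-1}}.\tag{1.1}$$

The case $\beta=0$ includes singular measures, and $\beta=1$ means a bounded density.

Section 3 contains the main result. For each such pair $(s,\beta)$ we construct one program, independent of $n$, for which (1.1) is exact. It has two probabilistic constraints with convex graphs and satisfies all hypotheses of theorem 3.2 in [15]. The lower bound holds for the empirical value at a single distribution, and for every estimator in the minimax sense.

In section 4 we show that such an example needs at least two constraints and a measure that is not $r$-convex. In particular, the model of corollary 3.7 in [15], with a compact decision set, has the rate $n^{-1/2}$, although its discrepancy may decay no faster than $n^{-2/(s+1)}$.

Some comments on related work are in order. Rates based on uniform convergence, in particular over VC classes, are developed in [9,11,12]; see also [10]. The closest work without a VC assumption is the sampling-and-discarding theory of Calafiore [3] and Campi and Garatti [5], extended to several constraints by Schildbach, Fagiano and Morari [16]. At fixed probability levels, the binomial factor in these bounds gives errors of order $(\log n/n)^{1/2}$. Our upper estimate for $\beta=0$ is therefore essentially known. For $\beta>0$ it improves this order, and for $\beta=0$ our example shows that the order is optimal.

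The binomial factor can be avoided for a special removal rule with one constraint [14]. Lower bounds are known for arbitrary removal rules [6] and for abstract compression schemes [8]. We know of no earlier logarithmic lower bound for estimating the optimal value of a fixed stable program, and of no earlier occurrence of the exponent in (1.1) in this setting.

We borrow the reduction to support constraints from [4]. Chaining and the use of disjoint caps of a convex body are classical (cf. [7]). The minimax argument combines the method of two mixtures [17] with a random choice of sign vectors in the spirit of Wyner's soft covering argument [18].

## 2. Upper estimates for empirical optimal values

For a Borel probability measure $\nu$ on $\mathbb R^s$, $s\ge2$, and $v\in\mathbb R^d$, put

$$C_v(\nu):=\{x\in C:\ \nu(H_j(x))\ge v_j,\ j=1,\dots,d\},\qquad \phi_v(\nu):=\inf\{f(x):x\in C_v(\nu)\}.$$

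Here the $H_j$ are multifunctions from $\mathbb R^m$ into $\mathbb R^s$. Given $p\in(0,1)^d$, we consider

$$\mathbf P(\nu)\qquad \min\{f(x):x\in C_p(\nu)\}$$

and write $\phi(\nu):=\phi_p(\nu)$. The true distribution is $\mu$, and $F_j(x):=\mu(H_j(x))$. We use the following assumptions.

**(A1)** $C\subset\mathbb R^m$ is compact and convex, and $f:\mathbb R^m\to\mathbb R$ is convex. Each $H_j$ has a closed graph, and all sets $D_j(z):=\{x:z\in H_j(x)\}$ are convex.

**(A2)** $\mathbf P(\mu)$ is feasible, and there are $L,\delta_0>0$ such that $|\phi_v(\mu)-\phi(\mu)|\le L\|v-p\|_\infty$ whenever $\|v-p\|_\infty\le\delta_0$.

**(A3$_\beta$)** For $\beta\in(0,1]$: all $H_j(x)$ are convex, $\mu$ is concentrated on a ball of radius $R$, and $\mu(B)\le A\operatorname{vol}(B)^\beta$ for all Borel sets $B$. For $\beta=0$ nothing is required.

Under (A1) the $F_j$ are upper semicontinuous. The main hypothesis of theorem 3.2 in [15] is that $v\mapsto C_v(\mu)$ is pseudo-Lipschitzian at $(x,p)$ for each solution $x$. This implies (A2), by lemma A.2 of [15] with parameter $v$.

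Let $Z_1,Z_2,\dots$ be independent with law $\mu$, and let $\mu_n$ be the empirical measure of $Z_1,\dots,Z_n$. The notation $Y_n=O_P(c_n)$ means that $\limsup_nP(|Y_n|>\tau c_n)\to0$ as $\tau\to\infty$.

The *least point* of a nonempty compact convex set is the minimizer of $f$ on that set having the smallest Euclidean norm. For $I\subset\{1,\dots,n\}\times\{1,\dots,d\}$ with $|I|\le m$, let $x_I$ be the least point of $C\cap\bigcap_{(i,j)\in I}D_j(Z_i)$, or of $C$ if this set is empty. There are at most $(nd+1)^m$ such index sets. Each $x_I$ is a measurable function of at most $m$ observations (cf. chapter 14 in [13]).

Let $x$ solve $\mathbf P(\mu_n)$. The intersection of $C$ with all sets $D_j(Z_i)$ containing $x$ consists of feasible points, so its least point also solves $\mathbf P(\mu_n)$. By lemma A.1 in the appendix, this point is one of the $x_I$. Let $\hat x_n$ be the first optimal $x_I$ in a fixed enumeration, and put

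$$\Delta_{nj}:=\big[(\mu_n-\mu)(H_j(\hat x_n))\big]_+,\qquad \Delta_n:=\max_j\Delta_{nj}.$$

Both are set to zero if $\mathbf P(\mu_n)$ is infeasible.

**LEMMA 2.1**

Assume (A1) and (A2). Then $[\phi(\mu_n)-\phi(\mu)]_+=O_P(n^{-1/2})$. Moreover, $\phi(\mu)-\phi(\mu_n)\le L\Delta_n$ whenever $\Delta_n\le\delta_0$.

*Proof*

Fix $\tau>0$. For large $n$, take a solution for $\mu$ at the levels $p_j+\tau n^{-1/2}$. Its cost is at most $\phi(\mu)+L\tau n^{-1/2}$. By Hoeffding's inequality it is feasible for $\mathbf P(\mu_n)$ with probability at least $1-de^{-2\tau^2}$. The second assertion holds because $\hat x_n$ is feasible for $\mu$ at the levels $p_j-\Delta_n$. $\square$

In what follows, nets of sets refer to the pseudometric $\mu(B\triangle B')$. The next result needs nets only down to a fixed resolution. Below it, we use that there are only polynomially many points $x_I$.

**PROPOSITION 2.2**

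Assume (A1) and fix $j$. Let $\mathcal H_n$ be non-random classes of Borel sets, let $l_n\ge0$ be integers, and let $e_l\ge l+1$. Suppose that, for $0\le l\le l_n$, the class $\mathcal H_n$ contains a $2^{-l}$-net with at most $\exp(e_l)$ members. Then, on the event $H_j(\hat x_n)\in\mathcal H_n$,

$$\Delta_{nj}=O_P\left(\sum_{l=0}^{l_n}\Big(\sqrt{\frac{2^{-l}e_l}{n}}+\frac{e_l}{n}\Big)+\sqrt{\frac{2^{-l_n}\log n}{n}}+\frac{\log n}{n}\right).$$

*Proof*

Link each member $B$ of the $l$th net to a nearest member $B'$ of the preceding net. For $l=0$ take $B'=\varnothing$. Then $\mu(B\triangle B')\le2^{1-l}$. Apply lemma A.2 to $1_B-1_{B'}$ with $a=(1+\tau)e_l$. Outside an event of probability at most $\sum_{l\ge0}e^{-\tau(l+1)}$, all links satisfy

$$(\mu_n-\mu)(1_B-1_{B'})\le\sqrt{2^{2-l}(1+\tau)e_l/n}+(1+\tau)e_l/n .$$

Now fix $I$ and condition on the observations occurring in $I$. This determines $H_j(x_I)$ and a nearest member $B_I$ of the last net. Suppose that their distance is at most $2^{-l_n}$. We apply lemma A.2 to the remaining observations, with $a=(m+1)\log n$. With conditional probability at least $1-n^{-m-1}$,

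$$(\mu_n-\mu)(1_{H_j(x_I)}-1_{B_I})\le\sqrt{2^{1-l_n}a/n}+(a+2m)/n .$$

The probability of a failure for some $I$ is $O(1/n)$. Summing along the chain from $H_j(\hat x_n)$ to $\varnothing$ gives the assertion. $\square$

**THEOREM 2.3**

Assume (A1), (A2) and (A3$_\beta$) for some $\beta\in[0,1]$. Then

$$\phi(\mu_n)-\phi(\mu)=\begin{cases}O_P(b_n)&\text{if }2\beta<s-1,\\ O_P(n^{-1/2}\log\log n)&\text{if }2\beta=s-1,\\ O_P(n^{-1/2})&\text{if }2\beta>s-1.\end{cases}$$

The estimates are uniform over measures satisfying the assumptions with common constants.

*Proof*

By lemma 2.1 it suffices to estimate $\Delta_n$. For $\beta=0$, let $\mathcal H_n$ consist of all Borel sets and take $l_n=0$, $e_0=1$. Proposition 2.2 gives

$$\Delta_n=O_P\big((\log n/n)^{1/2}\big).\tag{2.1}$$

For $\beta>0$, let $\mathcal H_n$ consist of all closed convex sets. Only their intersections with the ball in (A3$_\beta$) matter. By lemma A.3 we may take $e_l=c2^{\kappa l}$, where $\kappa:=(s-1)/(2\beta)$ and $c$ depends only on $s,\beta,A,R$. Choose $l_n:=\lfloor\kappa^{-1}\log_2\log n\rfloor$, so that $2^{\kappa l_n}\asymp\log n$. Proposition 2.2 yields

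$$\Delta_n=O_P\Big(n^{-1/2}\sum_{l=0}^{l_n}2^{(\kappa-1)l/2}\Big).$$

For $\kappa>1$, $\kappa=1$ and $\kappa<1$, the sum is of order $(\log n)^{(1-1/\kappa)/2}$, $\log\log n$ and $1$, respectively. All constants depend only on the dimensions and on those in the assumptions. $\square$

## 3. Lower bounds for programs with two probabilistic constraints

**THEOREM 3.1**

Let $s\ge2$, $\beta\in[0,1]$ and $2\beta<s-1$. There exist data $f,C,H_1,H_2,p$ with $m=3$, $d=2$, a set $\mathcal M$ of probability measures on $\mathbb R^s$, a measure $\mu\in\mathcal M$ and a constant $c>0$, all independent of $n$, with the following properties.

(i) (A1) holds, and $H_1,H_2$ have convex graphs. The measures in $\mathcal M$ satisfy (A2) and (A3$_\beta$) with common constants. They also satisfy the pseudo-Lipschitz hypothesis of theorem 3.2 in [15]. The program $\mathbf P(\mu)$ has a unique solution.

(ii) For samples from $\mu$,

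$$\lim_{n\to\infty}P\big(\phi(\mu_n)\le\phi(\mu)-cb_n\big)=1 .$$

(iii) For every sequence of Borel functions $T_n:(\mathbb R^s)^n\to\mathbb R$,

$$\liminf_{n\to\infty}\ \sup_{\nu\in\mathcal M}\ \nu^{\otimes n}\big(|T_n-\phi(\nu)|\ge cb_n\big)\ge\tfrac12 .$$

The second constraint will attach many convex sets of equal probability to the vertices of an infinite polygon. Convex combinations of vertices may have a much larger probability, which would hide the sampling error. The first constraint makes these combinations unprofitable.

We begin with the convex sets. Put

$$\rho_k:=16^{-k},\qquad N_k:=\tfrac12\,16^{k(s-1)},\qquad h:=s+64,\qquad G:=[-2,8]\times[0,1]^{s-2}\times[h,h+1].$$

For $k\ge1$, the number $N_k$ is divisible by $8$.

**LEMMA 3.2**

There are constants $A,c_\beta>0$ and a probability measure $\lambda$ concentrated on a bounded Borel set $S_0\subset\{z:0\le z_1\le1\}\setminus G$ with the following properties. If $\beta>0$, then $\lambda(B)\le A\operatorname{vol}(B)^\beta$ for all Borel sets $B$. For each $k\ge1$ there are disjoint subsets $B_k$ and $E_{kl}^\pm$ $(l=1,\dots,N_k)$ of $S_0$ with

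$$\lambda(E_{kl}^\pm)=\frac{\pi_k}{2N_k},\qquad \pi_k:=c_\beta\rho_k^{2\beta}.$$

For each $\sigma\in\{-1,1\}^{N_k}$ there is a closed convex set $K_\sigma\supset G$ such that

(a) $K_\sigma\cap S_0=B_k\cup\bigcup_lE_{kl}^{\sigma_l}$ and $\lambda(K_\sigma)=1/2$;

(b) $\operatorname{dist}(z,K_\sigma)\ge N_k^{-4}/(8\sqrt s)$ for all $z\in S_0\setminus K_\sigma$;

(c) $\lambda(K_\sigma\cap E^+_{k'l})=\lambda(K_\sigma\cap E^-_{k'l})$ for all $k'\ne k$ and all $l$.

*Proof*

Write $z=(y,z_s)$ and $e(z):=z_s-\|y\|^2$. Then $e\ge1$ on $G$. For $\zeta\in[0,1]^{s-1}$, the function

$$\ell_\zeta(z):=e(z)+\|y-\zeta\|^2$$

is affine, and its gradient has norm at most $2\sqrt s$.

We call the $E_{kl}^\pm$ the cells of level $k$. In both cases below, $K_\sigma$ is the closed convex hull of

$$W_\sigma:=G\cup B_k\cup\bigcup_lE_{kl}^{\sigma_l}.$$

We prove the distance bound in (b) for every $z^\circ=(y^\circ,z_s^\circ)\in S_0\setminus W_\sigma$. This also proves the set identity in (a).

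*Case $\beta=0$.* Let $\lambda$ be the law of $(\xi,0,\dots,0,\xi^2)$, where $\xi=\sum_{i\ge1}3\xi_i4^{-i}$ and the $\xi_i$ are independent fair bits. Let $S_0$ be its support. The cells of level $k$ are obtained by fixing the first $4k(s-1)$ bits. Two cells form a pair if they differ only in the last of these bits. Put $B_k=\varnothing$ and $\pi_k=1$. Then $\lambda(W_\sigma)=1/2$.

On distinct cells of level $k$, the values of $\xi$ differ by at least $2\cdot4^{-4k(s-1)}=N_k^{-2}/2$. Hence $\ell_{y^\circ}$ vanishes at $z^\circ$ and is at least $N_k^{-4}/4$ on $W_\sigma$. This gives (b).

The set $K_\sigma$ contains half the mass of every cell of level $k'<k$. Each pair of level $k'>k$ lies within one cell of level $k$. This gives (c).

*Case $\beta>0$.* Divide $[0,1]^{s-1}$ into $2N_k$ cubes of side $\rho_k$. To the cube with centre $\zeta$ assign the cell

$$\{z:\ \|y-\zeta\|\le\rho_k/4,\ \ \rho_k^2\le e(z)\le5\rho_k^2/4\},$$

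and pair the cells of level $k$ arbitrarily. Choose $c_\beta$ so that $\sum_{k\ge1}\pi_k=1/2$, and spread the mass $\pi_k$ uniformly over level $k$. With $\pi_0:=0$, also spread the mass $(\pi_k+\pi_{k+1})/2$ uniformly over the box

$$Q_k:=[0,1]^{s-1}\times[h+1+\rho_k,\ h+1+2\rho_k]\qquad(k\ge0).$$

The cells and boxes are pairwise disjoint and have total mass one. Let $S_0$ be their union.

Level $k$ has volume proportional to $\rho_k^2$. Thus both level $k$ and $Q_k$ carry mass $O(\rho_k^{2\beta})$ with density $O(\rho_k^{2\beta-2})$. For $\beta=1$, the density of $\lambda$ is bounded. For $\beta<1$,

$$\lambda(B)\le c'\sum_k\min\{\rho_k^{2\beta},\ \rho_k^{2\beta-2}\operatorname{vol}(B)\}\le A\operatorname{vol}(B)^\beta,$$

as one sees by splitting the sum where $\rho_k^2$ passes $\operatorname{vol}(B)$.

Let $B_k$ consist of all cells of levels below $k$ and all boxes $Q_{k'}$ with $k'\ge k$. Then $\lambda(B_k)=(1-\pi_k)/2$, so $\lambda(W_\sigma)=1/2$. There are three possibilities for $z^\circ$.

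1. It lies in a box $Q_{k'}$ with $k'<k$. Then $z_s^\circ\ge h+1+16\rho_k$, while $z_s\le h+1+2\rho_k$ on $W_\sigma$.
2. It lies in a cell of level $k$ with centre $\zeta$. Then $\ell_\zeta(z^\circ)\le21\rho_k^2/16$. On the other cells of this level, $\|y-\zeta\|\ge3\rho_k/4$. On $G\cup B_k$ we have $e\ge256\rho_k^2$. Hence $\ell_\zeta\ge25\rho_k^2/16$ on $W_\sigma$.
3. It lies in a cell of a higher level. Then $\ell_{y^\circ}(z^\circ)\le5\rho_k^2/1024$, while $\ell_{y^\circ}\ge\rho_k^2$ on $W_\sigma$.

In each case $\operatorname{dist}(z^\circ,K_\sigma)\ge\rho_k^2/(8\sqrt s)$. Since $\rho_k^2\ge N_k^{-4}$, we obtain (b). Finally, $K_\sigma$ contains all of level $k'$ if $k'<k$ and none of it if $k'>k$, which gives (c). $\square$

Next we select a short list of sign vectors. A sample will be unable to distinguish a random member of this list from a uniformly random sign vector.

**LEMMA 3.3**

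Let $N$ be divisible by $8$. There is a list of $2^{N/8}$ vectors in $\{-1,1\}^N$, repetitions allowed, with the following property. If $\eta$ is the uniform distribution on the list minus the uniform distribution on $\{-1,1\}^N$, then for every $n\ge1$

$$\sum_{\sigma,\sigma'}\eta(\sigma)\eta(\sigma')\Big(1+\frac{\langle\sigma,\sigma'\rangle}{16n}\Big)^n\le\Big(\frac{\sqrt e}{2}\Big)^{N/8}.$$

*Proof*

For each integer $j\ge0$,

$$\sum_{\sigma,\sigma'}\eta(\sigma)\eta(\sigma')\langle\sigma,\sigma'\rangle^j=\Big\|\sum_\sigma\eta(\sigma)\sigma^{\otimes j}\Big\|^2\ge0 .$$

Since $\binom nj n^{-j}\le1/j!$, the left-hand side of the assertion is at most

$$\sum_{\sigma,\sigma'}\eta(\sigma)\eta(\sigma')\exp(\langle\sigma,\sigma'\rangle/16),$$

which does not depend on $n$. Choose the entries of the list independently and uniformly. The last expression then has expectation $2^{-N/8}\big(e^{N/16}-\cosh^N(1/16)\big)$. Some list does at least as well as this expectation. $\square$

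*Proof of theorem 3.1*

*Step 1: the program.* Let $\Sigma_k'$ be the list of lemma 3.3 for $N=N_k$. Let $\Sigma_k''$ list all sign vectors with $\sigma_l=1$ for $l>N_k/8$. Their concatenation $\Sigma_k$ has length $J_k:=2^{1+N_k/8}$.

For $i\ge1$, let $k(i)$ be the largest $k$ with $J_k\le i$, or $1$ if there is none. Let $K_i:=K_\sigma$, where $\sigma$ is the entry of $\Sigma_{k(i)}$ whose position is congruent to $i$ modulo $J_{k(i)}$. Since $N_{k(i)}\le\max\{N_1,8\log_2i\}$, lemma 3.2(b) provides $\gamma\in(0,1)$ such that

$$\operatorname{dist}(z,K_i)>\gamma/i\qquad(z\in S_0\setminus K_i,\ i\ge1).\tag{3.1}$$

Put $S:=S_0\cup G$, $D:=\operatorname{diam}S\ge10$ and $\varepsilon_i:=\gamma/(16Di^5)$. In the plane define

$$u^i:=(i^{-1},\ i^{-2}-\varepsilon_i),\qquad u^\infty:=(0,0),\qquad U:=\operatorname{conv}\{u^i:1\le i\le\infty\}.$$

The set $U$ is the convex hull of a compact set and hence compact. On $U$ we have $0\le u_1\le1$ and $0\le2u_1-u_2\le2$, and $u_1=0$ only at the origin. Put

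$$w(u):=u_1^2-u_2,\qquad q_i(u):=(u_1-i^{-1})^2-w(u)+\varepsilon_i .$$

Each $q_i$ is affine. With $x=(u,t)$, the data are

$$C:=U\times[-1,1],\qquad f(u,t):=t+u_1^6,\qquad p:=(5/8,\ 9/16),$$

$$H_1(u,t):=\{z:\ u_1-2\le z_1\le5+t+2u_1-u_2\},$$

$$H_2(u,t):=\{z\in K(u):\ z_1\le5+t\},$$

where

$$K(u):=\{z:\ \operatorname{dist}(z,K_i)\le8Di^4q_i(u)\text{ for all }i\ge1\}.$$

Both graphs are closed and convex, so (A1) holds.

Let $\omega$ be the measure on $G$ with density $2(-1-z_1)$ for $z_1\in[-2,-1]$, density $1$ for $z_1\in[2,8]$, and density zero otherwise. Its mass is $7$. Define

$$\mu:=\tfrac18(\lambda+\omega),\qquad \mathcal M:=\{\tfrac18(\lambda'+\omega):\ \lambda'\text{ a probability measure},\ \lambda'\le2\lambda\}.$$

These measures satisfy (A3$_\beta$) with common constants.

*Step 2: the sets $K(u)$.* For $i\ne j$ we have $|i^{-1}-j^{-1}|\ge\max\{i^{-2},j^{-2}\}/2$. Together with $\varepsilon_i\le1/(8i^4)$, this gives

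$$q_i(u^i)=0,\qquad q_j(u^i)\ge\tfrac12(i^{-1}-j^{-1})^2\ge\frac1{8j^4}\quad(j\ne i).$$

The inequality also holds for $i=\infty$. Hence all $q_j$ are nonnegative on $U$. Since $\operatorname{dist}(z,K_j)\le D$ on $S$, we obtain

$$K(u)\supset G\quad(u\in U),\qquad K(0)\supset S,\qquad K(u^i)\cap S=K_i\cap S.\tag{3.2}$$

Write $u\in U$ as a finite convex combination $\sum c_iu^i$. With $\infty^{-1}=\varepsilon_\infty=0$,

$$w(u)=\sum_ic_i\big(\varepsilon_i-(u_1-i^{-1})^2\big).$$

If $w(u)>0$, some finite $i$ therefore satisfies $(u_1-i^{-1})^2<\varepsilon_i$. For this index, $8Di^4q_i(u)\le16Di^4\varepsilon_i=\gamma/i$. By (3.1),

$$w(u)>0\quad\text{implies}\quad K(u)\cap S_0\subset K_i\ \text{ for some }i.\tag{3.3}$$

*Step 3: proof of (i).* Let $\nu=(\lambda'+\omega)/8\in\mathcal M$ and $(u,t)\in C$. The two parts of $\omega$ give $H_1(u,t)$ the masses $(1-u_1)^2$ and $3+t+2u_1-u_2$, and $S_0\subset H_1(u,t)$. Using also $K(u)\supset G$, we find

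$$\nu(H_1(u,t))=p_1+\frac{t+w(u)}8,\qquad \nu(H_2(u,t))=p_2+\frac{t+\lambda'(K(u))-1/2}{8}.\tag{3.4}$$

Thus the origin is feasible, and every solution has $t\le0$.

If $(u,t)\in C_v(\nu)$, $t\le1/2$ and $\|v'-v\|_\infty\le1/16$, then (3.4) shows that

$$(u,\ t+8\|v'-v\|_\infty)\in C_{v'}(\nu).$$

This proves the pseudo-Lipschitz property at every solution. For $\|v-p\|_\infty\le1/16$, the point $(0,0,1/2)$ lies in $C_v(\nu)$, so solutions at level $v$ have $t\le1/2$. Applying the shift in both directions gives (A2) with $L=8$ and $\delta_0=1/16$.

Put $g_i(\nu):=\lambda'(K_i)-1/2$. A feasible point with $t<0$ has $w(u)>0$. By (3.3) and (3.4), it satisfies $t\ge-g_j(\nu)$ for some $j$. On the other hand, $(u^i,-\min\{\varepsilon_i,g_i(\nu)\})$ is feasible by (3.2). Hence, for every $i$,

$$-\sup_j\,[g_j(\nu)]_+\ \le\ \phi(\nu)\ \le\ i^{-6}-\min\{\varepsilon_i,g_i(\nu)\}.\tag{3.5}$$

For $\nu=\mu$ all $g_j$ vanish, so every feasible point has $t\ge0$. Therefore $\phi(\mu)=0$, and the origin is the only solution.

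*Step 4: choice of the level.* Let $n$ be large, and let $M$ be the power of two with $n^{1/11}\le M<2n^{1/11}$. Put $k:=k(M)$ and $N:=N_k$. Since all $J_k$ are powers of two, $J_k\le M$ and $2M\le J_{k+1}$. Consequently, $N\asymp\log n$, and every $K_\sigma$ with $\sigma\in\Sigma_k$ occurs among the $K_i$ with $M\le i<2M$.

Since $\pi_k\asymp N^{-2\beta/(s-1)}$,

$$a_n:=(\pi_kN/n)^{1/2}\asymp b_n .$$

Uniformly for $M\le i<2M$ we have $\varepsilon_i\asymp n^{-5/11}$ and $i^{-6}\asymp n^{-6/11}$. In view of $2\beta<s-1$, it follows that

$$n^{-1/2}=o(a_n),\qquad i^{-6}=o(a_n),\qquad a_n=o(\varepsilon_i).\tag{3.6}$$

*Step 5: proof of (ii).* Let $Y_l:=n\big(\mu_n(E_{kl}^+)-\mu_n(E_{kl}^-)\big)$. This is a sum of independent centred variables with values in $\{-1,0,1\}$. Its variance $v_n=n\pi_k/(8N)$ tends to infinity, so $EY_l^4\le v_n+3v_n^2\le4v_n^2$ for large $n$. Hölder's inequality gives

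$$E|Y_l|\ge(EY_l^2)^{3/2}(EY_l^4)^{-1/2}\ge\sqrt{v_n}/2 .$$

Let $\bar g$ be the average of the indicators of the sets $K_\sigma$, $\sigma\in\Sigma_k''$. By lemma 3.2(a), almost surely

$$\max_{\sigma\in\Sigma_k''}(\mu_n-\mu)(K_\sigma)=(\mu_n-\mu)(\bar g)+V_n,\qquad V_n:=\frac1{2n}\sum_{l\le N/8}|Y_l| .$$

The first term is $O_P(n^{-1/2})$, because $\bar g$ is non-random and bounded by one. Further, $EV_n\ge a_n/(32\sqrt8)\ge a_n/91$. Changing one observation changes $V_n$ by at most $1/n$, so $\operatorname{Var}V_n\le1/n$ by the Efron–Stein inequality [1]. Hence there is a random index $i\in[M,2M)$ with

$$(\mu_n-\mu)(K_i)\ge a_n/91-O_P(n^{-1/2}).$$

Take $t:=-a_n/12$. On $S$, the indicator of $H_2(u^i,t)$ equals that of $K_i$ minus that of $\{z_1>5+t\}$. The set $H_1(u^i,t)$ is described by an interval for $z_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mu_n-\mu$ is $O_P(n^{-1/2})$ uniformly over such intervals. Thus (3.4) gives

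$$\mu_n(H_1(u^i,t))\ge p_1+\frac{\varepsilon_i}8-\frac{a_n}{96}-O_P(n^{-1/2}),$$

$$\mu_n(H_2(u^i,t))\ge p_2+\frac{a_n}{91}-\frac{a_n}{96}-O_P(n^{-1/2}).$$

By (3.6), the point $(u^i,t)$ is feasible for $\mathbf P(\mu_n)$ with probability tending to one. Its cost is at most $-a_n/13$ for large $n$. This proves (ii).

*Step 6: proof of (iii).* Put $\theta:=(N/(2n\pi_k))^{1/2}$, which tends to zero. For $\sigma\in\{-1,1\}^N$, let $\mu^\sigma$ have the density

$$1+\theta\sum_{l=1}^N\sigma_l\big(1_{E_{kl}^+}-1_{E_{kl}^-}\big)$$

with respect to $\mu$. For large $n$ these measures belong to $\mathcal M$.

Put $b:=\theta\pi_k/2=a_n/\sqrt8$. By lemma 3.2(c), $g_j(\mu^\sigma)=0$ if $k(j)\ne k$. If $k(j)=k$ and $K_j=K_{\sigma'}$, then lemma 3.2(a) gives

$$g_j(\mu^\sigma)=b\,\langle\sigma,\sigma'\rangle/N .$$

From (3.5) and (3.6) we obtain, for large $n$,

$$\phi(\mu^\sigma)\le-0.9\,b\quad\text{if }\sigma\in\Sigma_k',\tag{3.7}$$

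$$\phi(\mu^\sigma)\ge-0.5\,b\quad\text{if }\langle\sigma,\sigma'\rangle\le N/2\text{ for all }\sigma'\in\Sigma_k.\tag{3.8}$$

By Hoeffding's inequality, a uniformly random $\sigma$ violates the condition in (3.8) with probability at most $J_ke^{-N/8}=2(2/e)^{N/8}\to0$.

Let $P_0$ be the average of $(\mu^\sigma)^{\otimes n}$ over all sign vectors, and let $P_1$ be the average over the list $\Sigma_k'$. The densities $\Lambda_\sigma$ of $(\mu^\sigma)^{\otimes n}$ with respect to $\mu^{\otimes n}$ satisfy

$$\int\Lambda_\sigma\Lambda_{\sigma'}\,d\mu^{\otimes n}=\Big(1+\frac{\theta^2\pi_k\langle\sigma,\sigma'\rangle}{8N}\Big)^n=\Big(1+\frac{\langle\sigma,\sigma'\rangle}{16n}\Big)^n .$$

By lemma 3.3, the density of $P_1-P_0$ tends to zero in $L_2(\mu^{\otimes n})$. Hence the total variation distance between $P_0$ and $P_1$ tends to zero.

Let $A_n:=\{T_n\le-0.7\,b\}$. By (3.7) and (3.8),

$$2\sup_{\nu\in\mathcal M}\nu^{\otimes n}\big(|T_n-\phi(\nu)|\ge0.2\,b\big)\ge P_0(A_n)+1-P_1(A_n)-o(1)=1-o(1).$$

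Since $b\asymp b_n$, the proof is complete. $\square$

**COROLLARY 3.4**

Under (A1) and (A2), the worst-case rate in probability for estimating the optimal value is $(\log n/n)^{1/2}$. If, in addition, the $H_j(x)$ are convex and the measure has a bounded density with bounded support in $\mathbb R^s$, $s\ge4$, it is

$$n^{-1/2}(\log n)^{(s-3)/(2s-2)}.$$

In both cases the empirical value attains the rate, and the rate is minimax over $\mathcal M$ for the program of theorem 3.1.

*Proof*

Apply theorems 2.3 and 3.1 with $\beta=0$ and $\beta=1$. $\square$

*Remark 3.5*

By (A2) and theorem 3.1(ii), with probability tending to one every solution of $\mathbf P(\mu_n)$ misses one of the true probability levels by at least $cb_n/8$. Step 5 is unchanged if the two constraints use independent samples of size $n$, as in [16]. Thus, for several constraints, the logarithm in the sampling-and-discarding estimates cannot be removed even when scenarios are discarded optimally.

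*Remark 3.6*

The multifunction $H_2$ is defined by infinitely many inequalities. Some such feature is unavoidable, since semialgebraic constraints generate VC classes (cf. [11]). The construction also uses gaps in the support of $\mu$. We do not determine the exact rate for densities bounded away from zero on a convex support, for $m=2$, or in the critical case $2\beta=s-1$. The last case includes bounded densities in $\mathbb R^3$.

## 4. Programs with $r$-convex measures

We now show that, for convex graphs and under a Slater condition, $r$-convexity of $\mu$ excludes the effect of section 3. The same argument shows that one constraint would not have sufficed there.

We use the following consequence of $r$-convexity, established in the proof of corollary 3.7 in [15]. If $r<0$ and $H_j$ has a convex graph, then $F_j^r$ is an extended-real-valued convex function. A $0$-convex (logarithmic concave) measure is $r$-convex for every $r<0$.

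**LEMMA 4.1**

Assume (A1), and fix $j$ and $\delta>0$. Let $X\subset C$ be compact and convex, with $F_j\le p_j+\delta$ on $X$. For $8\delta\le\eta\le1$, the class

$$\{H_j(x):\ x\in X,\ F_j(x)\ge p_j-\delta\}$$

contains an $\eta$-net with at most $2(2+16m/\eta)^m$ members.

*Proof*

Put $k:=\lceil16m/\eta\rceil$. For $x$ as in the assertion, let $y_k(x)$ be the least point of

$$X\cap\bigcap\{D_j(Z_i):\ i\le k,\ Z_i\in H_j(x)\}.$$

This set contains $x$. By lemma A.1, for a given sample $y_k(\cdot)$ takes at most $(k+1)^m$ values.

If $Z_{k+1}\in H_j(x)\setminus H_j(y_k(x))$, then omitting $Z_{k+1}$ changes $y_{k+1}(x)$. By lemma A.1, at most $m$ of the $k+1$ observations have this property. Exchangeability gives, as in [4],

$$E\,\mu\big(H_j(x)\setminus H_j(y_k(x))\big)\le\frac m{k+1}\le\frac\eta{16}.$$

With probability at least $1/2$, the measure on the left is therefore at most $\eta/8$. Since $F_j(y_k(x))-F_j(x)\le2\delta$, we then have

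$$\mu\big(H_j(x)\triangle H_j(y_k(x))\big)\le\eta/4+2\delta\le\eta/2 .\tag{4.1}$$

Consider finitely many sets of the class with mutual distances greater than $\eta$. For some sample, at least half of them satisfy (4.1), and these have distinct points $y_k(x)$. Hence there are at most $2(k+1)^m$ such sets. A maximal family of this kind is the required net. $\square$

**THEOREM 4.2**

Assume (A1) and one of the following conditions:

(a) the $H_j$ have convex graphs, $\mu$ is $r$-convex for some $r\in(-\infty,0]$, and there is $\bar x\in C$ with $F_j(\bar x)>p_j$ for all $j$;

(b) $d=1$, and (A2) holds.

Then $\phi(\mu_n)-\phi(\mu)=O_P(n^{-1/2})$.

*Proof*

In case (a), the pseudo-Lipschitz property is shown in the proof of corollary 3.7 in [15], so (A2) holds in both cases. By lemma 2.1 it remains to bound $\phi(\mu)-\phi(\mu_n)$ from above. Put $\delta_n:=n^{-1/3}$. By lemma 2.1 and (2.1), with probability tending to one $\hat x_n$ exists and $F_j(\hat x_n)\ge p_j-\delta_n$ for all $j$. We work on this event.

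Suppose that lemma 4.1 applies to non-random sets $X_n$ with $\delta=c\delta_n$, where $c\ge1$. Then proposition 2.2 applies with $e_l=O(l+1)$ and $l_n=\lfloor\log_2\log n\rfloor$. It yields

$$\Delta_{nj}=O_P(n^{-1/2})\quad\text{on the event }\hat x_n\in X_n.\tag{4.2}$$

In case (a) we may take $r<0$. The Slater condition provides multipliers $\vartheta_j\ge0$ such that

$$\phi(\mu)-f(x)\le\sum_j\vartheta_j\big(F_j(x)^r-p_j^r\big)\tag{4.3}$$

for all $x\in C$ with $\min_jF_j(x)>0$. For large $n$, the set

$$X_n:=\{x\in C:\ f(x)\le\phi(\mu),\ F_j(x)\ge p_j-\delta_n,\ j=1,\dots,d\}$$

is compact and convex. On $X_n$, the sum in (4.3) is nonnegative and each term is at most $O(\delta_n)$. Hence each term is also at least $-O(\delta_n)$. Whenever $\vartheta_j>0$, this gives $F_j\le p_j+O(\delta_n)$ on $X_n$, so (4.2) holds for this $j$.

If $\phi(\mu_n)<\phi(\mu)$, then $\hat x_n\in X_n$. Inserting $F_j(\hat x_n)\ge p_j-\Delta_{nj}$ into (4.3) proves the assertion.

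In case (b), take $X_n:=\{x\in C:f(x)\le\phi(\mu)-1/n\}$. This set contains no feasible point, so $F_1<p_1$ on it. If $\hat x_n\in X_n$, we apply (4.2) and lemma 2.1. Otherwise $\phi(\mu)-\phi(\mu_n)<1/n$. $\square$

*Remark 4.3*

For $s\ge4$, theorem 4.2(a) cannot be obtained by estimating the discrepancy. Let $\mu$ be uniform on the unit ball, and let $K_1,K_2,\dots$ enumerate the polytopes with rational vertices that meet the ball. With $U$ and $q_i$ from section 3, put $C:=U$ and

$$H(u):=\{z:\ \operatorname{dist}(z,K_i)\le16i^4q_i(u)\text{ for all }i\}.$$

As in (3.2), $H(0)$ contains the ball, and $H(u^i)$ agrees with $K_i$ on the ball. Thus condition (a) holds, while

$$\sup_{u\in U}|(\mu_n-\mu)(H(u))|\ge1-\mu(\operatorname{conv}\{Z_1,\dots,Z_n\}).$$

The ball contains at least $c_sn^{(s-1)/(s+1)}$ disjoint caps of measure $1/n$. For $n\ge2$, each of them is free of observations with probability at least $1/4$. The expected discrepancy is therefore at least $c_sn^{-2/(s+1)}/4$.

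## Appendix

We collect three known facts. The first is the bound on the number of support constraints (cf. [3,4]).

**LEMMA A.1**

Let $X\subset\mathbb R^m$ be compact and convex, and let $D_1,\dots,D_N$ be closed convex sets. Let $y$ be the least point of the nonempty set $X\cap\bigcap_iD_i$. Then $y$ is the least point of $X\cap\bigcap_{i\in I}D_i$ for some $I$ with $|I|\le m$. In particular, omitting a set with index outside $I$ does not change the least point.

*Proof*

Let $X'$ consist of all $x\in X$ for which $(f(x),\|x\|)$ is lexicographically smaller than $(f(y),\|y\|)$. This set is convex and misses $\bigcap_iD_i$. By Helly's theorem, at most $m+1$ of the sets $X',D_1,\dots,D_N$ already have empty intersection. Since $y$ lies in all $D_i$, one of these sets is $X'$. The others define $I$. $\square$

**LEMMA A.2** (Bernstein's inequality, cf. [1])

If $|g|\le1$ and $\int g^2d\mu\le\eta$, then for all $a>0$

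$$P\Big(\sum_{i=1}^n\Big(g(Z_i)-\int g\,d\mu\Big)>\sqrt{2n\eta a}+a\Big)\le e^{-a}.$$

**LEMMA A.3** (Bronshtein [2], cf. [7])

Let $s\ge2$ and $R>0$. There is $c=c(s,R)$ such that, for every $\eta\in(0,1]$, one can find at most $\exp(c\eta^{-(s-1)/2})$ closed convex subsets of the ball of radius $R$ with the following property: every closed convex subset $K$ of the ball satisfies $\operatorname{vol}(K\triangle K')\le\eta$ for one of these sets $K'$.

## References

[1] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013).

[2] E.M. Bronshtein, ε-entropy of convex sets and functions, Siberian Math. J. 17 (1976) 393–398.

[3] G.C. Calafiore, Random convex programs, SIAM J. Optim. 20 (2010) 3427–3464.

[4] G.C. Calafiore and M.C. Campi, Uncertain convex programs: randomized solutions and confidence levels, Math. Progr. 102 (2005) 25–46.

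[5] M.C. Campi and S. Garatti, A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality, J. Optim. Theory Appl. 148 (2011) 257–280.

[6] K.L. Clarkson, B. Gärtner, J. Lengler and M. Szedlák, Random sampling with removal, arXiv:1512.04226.

[7] R.M. Dudley, *Uniform Central Limit Theorems* (Cambridge University Press, Cambridge, 1999).

[8] S. Hanneke and A. Kontorovich, A new lower bound for agnostic learning with sample compression schemes, arXiv:1805.08140.

[9] R. Henrion and W. Römisch, Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints, Math. Progr. 100 (2004) 589–611.

[10] J. Luedtke and S. Ahmed, A sample approximation approach for optimization with probabilistic constraints, SIAM J. Optim. 19 (2008) 674–699.

[11] H.D. Nguyen, J. Westerhout and X. Guo, On rates of convergence for sample average approximations without smoothness, arXiv:2604.25153.

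[12] S.T. Rachev and W. Römisch, Quantitative stability in stochastic programming: the method of probability metrics, Math. Oper. Res. 27 (2002) 792–818.

[13] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis* (Springer, Berlin, 1998).

[14] L. Romao, A. Papachristodoulou and K. Margellos, On the exact feasibility of convex scenario programs with discarded constraints, arXiv:2003.13433.

[15] W. Römisch and R. Schultz, Stability analysis for stochastic programs, Ann. Oper. Res. 30 (1991) 241–266.

[16] G. Schildbach, L. Fagiano and M. Morari, Randomized solutions to convex programs with multiple chance constraints, SIAM J. Optim. 23 (2013) 2479–2501.

[17] A.B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009).

[18] A.D. Wyner, The common information of two dependent random variables, IEEE Trans. Inf. Theory 21 (1975) 163–179.
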